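# Mean Tests for Absolutely Regular Time Series in Any Dimension: The Sharp Exclusion Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** The band-excluded U-statistic (BEU-statistic) compares the means of two high-dimensional time series after discarding products of observations fewer than $b$ time units apart. Its known limit theorem needs a linear innovation model, eight moments, exponential $\beta$-mixing, a trace condition, and $b$ of order at least $\log(np)$. We determine which bandwidths work under polynomial mixing. Suppose that all standardized one-dimensional projections have bounded moments of order $q>2$, and that the $\beta$-mixing coefficients are $O(k^{-a})$ uniformly in the dimension, with $a>q/(q-2)$. Let $\chi\in[1,\sqrt p]$ bound the standardized fluctuation of the inner product of two observations, and put $\theta=a(1-2/q)-1$. For balanced samples and $b=o(n)$, the statistic is approximated in distribution by a Gaussian quadratic polynomial throughout this class if and only if
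$$b/\min\{\chi^{1/\theta},\,n^{1/(1+a)}\}\to\infty .$$
If $a\le q/(q-2)$, no bandwidth works throughout the class. Neither the dimension nor the spectrum of the long-run covariance is restricted. In the linear innovation model with eight moments one can take $\chi=1$, so every diverging $b=o(n)$ works when $a>4/3$. Under the same conditions, a location-invariant version with a sign-flip critical value has the correct asymptotic size and the power of the Gaussian norm test with known covariance.

*Key words and phrases:* Absolute regularity, bandwidth, Gaussian approximation, high dimensionality, $L_2$-type test, U-statistics.

## 1. Introduction

Panels of asset returns, economic indicators and environmental measurements often contain more variables than time points. They also tend to show serial dependence, heavy tails and common factors. A comparison of two mean vectors must cope with all of these features together.

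For independent observations, Bai and Saranadasa (1996) and Chen and Qin (2010) built tests on estimators of the squared distance between the means. Their normal limits require that no eigenvalue of the covariance dominates. Xu, Zhang and Wu (2014) and Huang et al. (2023) obtained Gaussian quadratic approximations without that requirement. Wang and Xu (2022) gave a randomization test that is valid for arbitrary covariances under a fourth-moment condition.

Serial dependence biases these estimators, and the bias accumulates over the coordinates. Ayyala, Park and Roy (2017) corrected it for $m$-dependent Gaussian data. Wang and Shao (2020) removed temporally close pairs and self-normalized, under geometrically decaying physical dependence. The closest work to ours is Zhang, Chen and Qiu (2025), hereafter ZCQ. Their Theorem 1 gives asymptotic normality of the two-sample BEU-statistic under a linear innovation model with eight moments, exponential $\beta$-mixing, spectral conditions, and $c\log(np)\le b=o(n)$. They expected that polynomial mixing would force $p$ to be polynomial in $n$.

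Zhang (2025) allows nonstationarity and polynomially decaying physical dependence, with a bias bound that calls for a bandwidth growing as a power of $p$. Wang, Huang and Feng (2026) remove dynamic factors from a factor-plus-white-noise model, with $p=o(n^2)$ for strong factors. The dependence conditions of these papers are not nested with ours.

We show that uniform $\beta$-mixing at the rate $k^{-a}$ imposes no restriction on $p$. The rate needed is $a>q/(q-2)$, where $q>2$ is the number of moments of the standardized projections. This is the classical condition for the central limit theorem for one scalar series (Ibragimov (1962); see Doukhan, Massart and Rio (1994) on its optimality). For balanced samples and $b=o(n)$, Theorems 1 and 2 give a necessary and sufficient condition on $b$ over this class. The following table compares the sufficient conditions.

| | ZCQ, Theorem 1 | Here, in the ZCQ model | Here, without a model |
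|---|---|---|---|
| Moments | $8$ | $8$ | $q>2$ |
| $\beta(k)$ | exponential | $k^{-a}$, $a>4/3$ | $k^{-a}$, $a>q/(q-2)$ |
| Dimension | $\log p=o(n)$ | any | any |
| Spectrum | restricted | any | any |
| Bandwidth | $b\ge c\log(np)$ | $b\to\infty$ | $b\gg\min\{p^{1/(2\theta)},n^{1/(1+a)}\}$ |

Two observations drive the result. First, coupling bounds the bias by the *fluctuation* of an inner product, which may be far smaller than the sum of the coordinatewise bounds. Second, once $b\gg n^{1/(1+a)}$, the remaining bias is carried by events of vanishing probability, however large it is.

Several of our tools are borrowed. Coupling for U-statistics goes back to Yoshihara (1976), and Lindeberg replacement for multilinear forms to Rotar' (1979). Our critical value is a block version of the randomization of Wang and Xu (2022), analyzed by the two-copy argument of Hoeffding (1952).

Section 2 gives the assumptions, and Section 3 the main theorems. Sections 4 to 6 treat calibration, tuning and power. Complete proofs follow in the Supplementary Material.

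## 2. Preliminaries

Let $\{X_{i,t}\}_{t\in\mathbb Z}$, $i=1,2$, be independent second-order stationary series in $\mathbb R^p$, observed for $1\le t\le n_i$. Put $n=n_1+n_2$, $\mu_i=EX_{i,t}$, $Y_{i,t}=X_{i,t}-\mu_i$ and $\delta=\mu_1-\mu_2$. We test $H_0:\delta=0$ against $H_1:\delta\ne0$. The dimension and the laws may change arbitrarily with $n$.

Write $\Sigma_{i,k}=EY_{i,t+k}Y_{i,t}^{\mathrm T}$. Let $\Sigma_i=\Sigma_{i,0}+\sum_{k\ge1}(\Sigma_{i,k}+\Sigma_{i,k}^{\mathrm T})$ be the long-run covariance, and assume that
$$\Omega=\Sigma_1/n_1+\Sigma_2/n_2\ne0 .$$
The Euclidean, Frobenius and $L^r$ norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_r$. Let $\beta(k)$ be the supremum, over $i$ and $t$, of the total variation distance between the joint law of $\{X_{i,s}\}_{s\le t}$ and $\{X_{i,s}\}_{s\ge t+k}$ and the product of their laws. The constants $q>2$, $a>0$ and $\Delta$ below do not depend on $n$.

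**Assumption 1.** $n_1/n\to\kappa_0\in(0,1)$.

**Assumption 2.** For all $i$, $t$ and $v\in\mathbb R^p$:

(i) $\|v^{\mathrm T}Y_{i,t}\|_q\le\Delta(v^{\mathrm T}\Sigma_iv)^{1/2}$;

(ii) the strong mixing coefficient of the scalar series $\{v^{\mathrm T}Y_{i,t}\}_t$ at lag $k$ is at most $\Delta k^{-a}$.

**Assumption 3.** (i) $\beta(k)\le\Delta k^{-a}$ for all $k\ge1$.

(ii) For a sequence $\chi=\chi_n\in[1,\sqrt p]$ and all $i$ and $s\neq t$,
$$\|Y_{i,s}^{\mathrm T}Y_{i,t}-EY_{i,s}^{\mathrm T}Y_{i,t}\|_{q/2}\le\Delta\chi\|\Sigma_i\|_F .$$

Assumption 3(i) implies Assumption 2(ii). Assumption 3(ii) only defines the index $\chi$, as the next result shows. In it, $\Delta$ may be enlarged by a constant.

**Proposition 1.** *(a) Assumption 2(i) implies Assumption 3(ii) with $\chi=\sqrt p$.*

*(b) Let $Y_{i,t}=\Gamma_iZ_{i,t}$ with $\Gamma_i\Gamma_i^{\mathrm T}=\Sigma_i$. Suppose that the coordinate series $\{Z_{i,t,j}\}_t$ are centered and mutually independent, with uniformly bounded $q$th moments. Then Assumption 2(i) holds, and Assumption 3(ii) holds with $\chi=p^{(2/q-1/2)_+}$.*

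*(c) If $q$ is a multiple of four, independence in (b) can be weakened to factorization, across the coordinates $j$, of all mixed moments of order at most $q$.*

Assumption 2 of ZCQ is case (c) with $q=8$, and so gives $\chi=1$. Our assumptions also admit scale mixtures of Gaussian vectors, such as multivariate $t$ errors.

Uniform $\beta$-mixing is a real restriction in high dimensions (Han and Wu (2023)). It holds when $X_{i,t}=f(W_t,\epsilon_t,\dots,\epsilon_{t-m})$, where $m$ is fixed, the state $\{W_t\}$ is $\beta$-mixing at the required rate, and the $\epsilon_t$ are i.i.d., of any dimension and independent of the state. It fails for a vector autoregression with many independent coordinates. Part (ii) of Theorem 1 is included to cover such models.

## 3. BEU-statistic

Let $n_i(b)=(n_i-b)(n_i-b+1)$. We consider statistics of the form
$$T=\sum_{i=1}^2\sum_{s,t=1}^{n_i}w_{i,st}X_{i,s}^{\mathrm T}X_{i,t}-2\bar X_1^{\mathrm T}\bar X_2 .$$
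The BEU-statistic $T(b)$ of ZCQ, and a circular version $T^\circ(b)$, have the respective weights
$$w_{i,st}=\frac{1\{|s-t|\ge b\}}{n_i(b)}\quad\text{and}\quad w_{i,st}=\frac{1\{b\le|s-t|\le n_i-b\}}{n_i(n_i-2b+1)} .$$
The circular weights have constant row sums, so $T^\circ(b)$ is invariant under a common shift of both samples. The original statistic is not, and this produces an edge effect with variance
$$\tau^2=\frac{8b^3}{3}\sum_{i=1}^2\frac{\mu_i^{\mathrm T}\Sigma_i\mu_i}{n_i^4}.$$
For $T^\circ(b)$ we set $\tau=0$. With independent $G\sim N(0,\Omega)$ and $z_0\sim N(0,1)$, define
$$Q=|G|^2-\operatorname{tr}\Omega+2\delta^{\mathrm T}G+\tau z_0,$$
$$\sigma_0^2=2\operatorname{tr}(\Omega^2),\qquad \sigma^2=\operatorname{Var}Q=\sigma_0^2+4\delta^{\mathrm T}\Omega\delta+\tau^2 .$$
For $a>q/(q-2)$, put $\theta=a(1-2/q)-1>0$ and
$$b_*=\min\{\chi^{1/\theta},\,n^{1/(1+a)}\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $a>q/(q-2)$, and let $b=o(n)$. Suppose that either*

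*(i) Assumption 3 holds and $b/b_*\to\infty$, or*

*(ii) $b\to\infty$ and $n\beta(\lfloor b/2\rfloor)/b\to0$.*

*Then, for $T=T(b)$ and for $T=T^\circ(b)$,*
$$\sup_x\big|P(T-|\delta|^2\le x)-P(Q\le x)\big|\to0. \tag{3.1}$$

The choice $X_{2,t}\equiv0$ is allowed, and gives the one-sample statement. Neither the bandwidth condition in (i) nor the mixing exponent can be improved.

**Theorem 2.** *Fix $q>2$. Take any sequences $n_1,n_2,p$, $\chi\in[1,\sqrt p]$ and $1\le b=o(n)$ that satisfy Assumption 1. Suppose that either*

*(i) $a>q/(q-2)$ and $b/b_*\not\to\infty$, or*

*(ii) $a\le q/(q-2)$.*

*Then there are series with $\mu_1=\mu_2=0$, satisfying Assumptions 2 and 3 for some $\Delta$, for which (3.1) fails for both statistics.*

Without cross-sectional structure, that is, for $\chi=\sqrt p$, the critical bandwidth thus grows as $p^{1/(2\theta)}$ until $p\asymp n^{2\theta/(1+a)}$. It then stays at $n^{1/(1+a)}$ for all larger $p$. Theorem 2 concerns the worst case over the class, and a particular series may tolerate a smaller bandwidth.

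**Corollary 1.** *(a) Under the conditions of Theorem 1, $(T-|\delta|^2)/\sigma\to N(0,1)$ in distribution if and only if $\lambda_{\max}(\Omega)=o(\sigma)$.*

*(b) Let Assumption 1 hold, together with the linear innovation model in Assumption 2 of ZCQ. If the innovations have $\beta$-mixing coefficients at most $\Delta k^{-a}$ with $a>4/3$, then (3.1) holds for every $p$ and every $b\to\infty$ with $b=o(n)$. If these coefficients decay exponentially, uniformly in $n$, then also $\operatorname{Var}\{T(b)\}/\sigma^2\to1$.*

Assumption 6 of ZCQ implies $\lambda_{\max}(\Omega)=o(\sigma_0)$. Their Theorem 1 is therefore a special case of Corollary 1.

**Remark 1.** The term $\tau^2$ is absent from the variance in Proposition 1 of ZCQ, but it cannot always be dropped. For independent $N(\mathbf 1_p,I_p)$ observations in both samples, $\tau^2/\sigma_0^2\asymp b^3/n^2$. The term then dominates when $b\gg n^{2/3}$.

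**Remark 2.** Let the coordinates be independent Gaussian AR(1) series with a fixed coefficient $\rho\in(0,1)$. Assumption 2 holds for every $q$ and $a$. The Markov property and Pinsker's inequality give $\beta(k)\le C\sqrt p\,\rho^k$, so Theorem 1(ii) applies when $C'\log(np)\le b=o(n)$. Here the standardized bias has order $\sqrt p\,\rho^b$, although the vector series is strongly mixing uniformly in $p$. Hence strong mixing cannot replace $\beta$-mixing in Assumption 3(i).

## 4. Variance Estimation and Calibration

Choose a block length $\ell$ and put $K_i=\lfloor n_i/(4\ell)\rfloor$. For $k=1,\dots,K_i$, form the block differences
$$D_{i,k}=(2\ell K_in_i)^{-1/2}\sum_{t=1}^{\ell}\big(X_{i,4(k-1)\ell+t}-X_{i,4(k-1)\ell+2\ell+t}\big).$$
Relabel them $D_1,\dots,D_K$, where $K=K_1+K_2$. With independent random signs $e_k$, define
$$T^*=\sum_{k\ne l}e_ke_lD_k^{\mathrm T}D_l,\qquad \hat V=2\sum_{k\ne l}(D_k^{\mathrm T}D_l)^2 .$$
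Let $P^*$ denote probability given the data, and let $Q_0=|G|^2-\operatorname{tr}\Omega$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $a>q/(q-2)$. Suppose that $\ell\to\infty$, $\ell=o(n)$ and $n\beta(\ell)/\ell\to0$. Then, for arbitrary $\mu_1$ and $\mu_2$,*
$$\sup_x|P^*(T^*\le x)-P(Q_0\le x)|\to0\quad\text{and}\quad\hat V/\sigma_0^2\to1\quad\text{in probability.}$$

By comparison, the variance estimator in Theorem 2 of ZCQ needs more than eight moments and $\log p=o(n^{1/5})$. Our test rejects $H_0$ when $T^\circ(b)>\hat c_\alpha$, where $\hat c_\alpha$ is the $(1-\alpha)$-quantile of $T^*$ under $P^*$.

## 5. Computation and Tuning Parameter Selection

Suppose that Assumptions 1, 2 and 3(i) hold with $a>q/(q-2)$. Since $a>1$, the choice $b=\ell=\lceil\sqrt n\rceil$ meets the requirements of Theorems 1 and 3. It needs no knowledge of $a$, $q$ or $\chi$, and it does not depend on $p$. This is an asymptotic guarantee, and we make no claim about the best choice in finite samples.

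With this choice, $T^\circ(b)$ and the Gram matrix of the $D_k$ each cost $O(np)$ operations, the former by moving sums. Each draw of $T^*$ then costs $O(n)$.

## 6. Power Analysis

Let $c_\alpha$ be the $(1-\alpha)$-quantile of $Q_0$, for a fixed $\alpha\in(0,1)$.

**Theorem 4.** *Under the conditions of Theorems 1 and 3, for every sequence of means,*
$$P\{T^\circ(b)>\hat c_\alpha\}-P\{|G+\delta|^2-\operatorname{tr}\Omega>c_\alpha\}\to0 .$$
*In particular, the size tends to $\alpha$.*

The second probability is the power of the Euclidean norm test based on one observation from $N(\delta,\Omega)$ with $\Omega$ known. No distinction between local and fixed alternatives is needed.

## Supplementary Material

Constants $c,C>0$ may change from line to line but never depend on $n$ or $p$. When only one sample is involved, we drop the index $i$ and write $F=\|\Sigma\|_F$. We may assume $F>0$, since otherwise $Y_t=0$. We often use
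$$\operatorname{tr}(\Sigma_i\Sigma_j)\le n^2\sigma_0^2 .$$

### S1. Known results

**(F1)** (Davydov (1968).) If the $\sigma$-fields of $U$ and $V$ have strong mixing coefficient $\alpha_0$ and $1/r+1/r'<1$, then $|\operatorname{Cov}(U,V)|\le C\alpha_0^{1-1/r-1/r'}\|U\|_r\|V\|_{r'}$.

**(F2)** (Shao and Yu (1996), Theorem 4.1.) Let $\{y_t\}$ be centered, with strong mixing coefficients at most $\Delta k^{-a}$. If $2<\nu<q$ and $a>\nu q/\{2(q-\nu)\}$, then $\|\sum_{t=1}^\ell y_t\|_\nu\le C\ell^{1/2}\max_t\|y_t\|_q$. When $a>q/(q-2)$, we fix such a $\nu\in(2,3)$.

**(F3)** (Berbee (1979); Yu (1994).) Consider two blocks of a series, one at least $m$ time units after the other. On an enlarged probability space, the later block has a copy that is independent of the earlier block and differs from the original with probability at most $\beta(m)$. The joint law of $K$ successive blocks separated in this way is within total variation distance $K\beta(m)$ of the product of their laws.

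**(F4)** (Carbery and Wright (2001).) A polynomial $W$ of degree at most two in Gaussian variables, with variance one, satisfies $\sup_xP(|W-x|\le\epsilon)\le C\epsilon^{1/2}$.

**(F5)** For martingale differences and $r\ge2$, Burkholder's inequality gives $\|\sum d_j\|_r^2\le C\sum\|d_j\|_r^2$. For independent centered variables and $1\le r\le2$, $E|\sum d_j|^r\le2\sum E|d_j|^r$ (von Bahr and Esseen (1965)).

By (F4), every subsequence of $Q/\sigma$ has a further subsequence that converges to a continuous law. By the theorems of Lévy and Pólya, (3.1) therefore follows once the characteristic functions of $(T-|\delta|^2)/\sigma$ and $Q/\sigma$ differ by $o(1)$ at each point.

### S2. Proof of Proposition 1

(a) By Minkowski's inequality, $\||Y_t|\|_q^2\le\sum_j\|Y_{t,j}\|_q^2\le\Delta^2\operatorname{tr}\Sigma\le\Delta^2\sqrt pF$. Now apply the Cauchy–Schwarz inequality.

(b) By (F5), $\|v^{\mathrm T}Y_t\|_q^2\le C|\Gamma^{\mathrm T}v|^2=Cv^{\mathrm T}\Sigma v$. Put $H=\Gamma^{\mathrm T}\Gamma$, so that $\|H\|_F=F$ and $Y_s^{\mathrm T}Y_t=\sum_{j,l}H_{jl}Z_{s,j}Z_{t,l}$.

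The sum over $j<l$ is a martingale in $l$. Two applications of (F5) bound its $L^q$ norm by $CF$. The same holds for the sum over $j>l$.

The diagonal terms $H_{jj}Z_{s,j}Z_{t,j}$ are independent. After centering, their sum has $L^{q/2}$ norm at most $CF$ if $q\ge4$. If $q<4$, then (F5) and the inequalities of Jensen and Hölder bound this norm by
$$C\Big(\sum_jH_{jj}^{q/2}\Big)^{2/q}\le C(\operatorname{tr}\Sigma^{q/2})^{2/q}\le Cp^{2/q-1/2}F .$$

(c) The exponents $q$ and $q/2$ are even. Both $E(v^{\mathrm T}Y_t)^q$ and $E(Y_s^{\mathrm T}Y_t-EY_s^{\mathrm T}Y_t)^{q/2}$ are thus determined by mixed moments of order at most $q$. They equal their values under independence. ∎

### S3. Four lemmas

In Lemmas 1, 2 and 4, Assumption 2 holds with $a>q/(q-2)$.

**Lemma 1.** *(a) For nonrandom vectors $v_t$, $\operatorname{Var}(\sum_tv_t^{\mathrm T}Y_t)\le C\sum_tv_t^{\mathrm T}\Sigma v_t$.*

*(b) Let $\{Y_t'\}$ be independent of $\{Y_t\}$ and satisfy Assumption 2 with long-run covariance $\Sigma'$. Then $E(\sum_{s,t}c_{st}Y_s^{\mathrm T}Y_t')^2\le C\operatorname{tr}(\Sigma\Sigma')\sum_{s,t}c_{st}^2$.*

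*(c) If $S$ is a sum of $\ell$ consecutive $Y_t$, then $\|v^{\mathrm T}S\|_\nu^2\le C\ell\,v^{\mathrm T}\Sigma v$ and*
$$(1-\epsilon_\ell)\Sigma\preceq\operatorname{Cov}(S)/\ell\preceq(1+\epsilon_\ell)\Sigma ,$$
*where $\epsilon_\ell\to0$ depends only on $\ell$, $q$, $a$ and $\Delta$.*

*Proof.* By (F1), the lag-$k$ autocovariance $\Sigma_k$ satisfies $|v^{\mathrm T}\Sigma_kv|\le\gamma_kv^{\mathrm T}\Sigma v$, where $\gamma_k=C(1+|k|)^{-1-\theta}$ is summable. Polarization gives
$$|u^{\mathrm T}(\Sigma_k+\Sigma_k^{\mathrm T})v|\le\gamma_k(u^{\mathrm T}\Sigma u+v^{\mathrm T}\Sigma v).$$
Part (a) now follows from
$$\operatorname{Var}\Big(\sum_tv_t^{\mathrm T}Y_t\Big)+\operatorname{Var}\Big(\sum_tv_t^{\mathrm T}Y_{-t}\Big)=\sum_{s,t}v_s^{\mathrm T}(\Sigma_{s-t}+\Sigma_{s-t}^{\mathrm T})v_t .$$

For (b), condition on $Y'$ and apply (a) with $v_s=\sum_tc_{st}Y_t'$. A second use of (a) gives $\operatorname{Cov}(v_s)\preceq C\sum_tc_{st}^2\Sigma'$.

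For (c), use (F2) and take $\epsilon_\ell=\sum_k\min(1,|k|/\ell)\gamma_k$. ∎

The next lemma controls distant pairs in probability, without computing a moment of their sum.

**Lemma 2.** *Let $1\le m\le n$, and let $c_{st}=0$ whenever $|s-t|<2m$. Then, for $x>0$,*
$$P\Big(\Big|\sum_{s,t=1}^{n_i}c_{st}Y_s^{\mathrm T}Y_t\Big|>x\Big)\le C\frac{n\beta(m)}m+\frac{CF^2}{x^2}\sum_{s,t}c_{st}^2 .$$

*Proof.* Cut the time axis into intervals of length $m$, and color them cyclically with three colors. Split the sum into nine parts according to the colors of $s$ and $t$.

One part involves at most two colors. Its times form $O(n/m)$ runs, each of length at most $2m$, separated by gaps of length at least $m$. Pairs within a run have coefficient zero. By (F3), we may make the runs independent at a cost of $Cn\beta(m)/m$ in probability.

The part is then a sum of centered bilinear forms, indexed by unordered pairs of distinct runs. Different forms are uncorrelated, because some run enters only one of them, and enters it linearly. Lemma 1(b) and Chebyshev's inequality finish the proof. ∎

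**Lemma 3.** *Let $\Theta\succeq0$ and $0\le\epsilon\le1$. Let $\xi_1,\dots,\xi_K$ be independent centered vectors such that, for all $v$,*
$$\|v^{\mathrm T}\xi_k\|_\nu^2\le C_0K^{-1}v^{\mathrm T}\Theta v,\qquad(1-\epsilon)\Theta\preceq\sum_k\operatorname{Cov}(\xi_k)\preceq(1+\epsilon)\Theta .$$
*Let $A$ be symmetric, with $\|\Theta^{1/2}A\Theta^{1/2}\|_F^2+u^{\mathrm T}\Theta u\le C_0$, and let $\zeta\sim N(0,\Theta)$. Then the characteristic functions at $1$ of*
$$\sum_{k\ne l}\xi_k^{\mathrm T}A\xi_l+u^{\mathrm T}\sum_k\xi_k\quad\text{and}\quad\zeta^{\mathrm T}A\zeta-\operatorname{tr}(A\Theta)+u^{\mathrm T}\zeta$$
*differ by at most $C(K^{1-\nu/2}+\epsilon)$, where $C$ depends only on $C_0$ and $\nu$.*

*Proof.* The $\xi_k$ lie in the range of $\Theta$, so a linear change of variables lets us take $\Theta=I$. Replace them one at a time by independent Gaussian vectors $\zeta_k$ with the same covariances.

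At step $k$, the statistic is $W+\xi_k^{\mathrm T}V$, where $(W,V)$ is independent of $\xi_k$ and $\zeta_k$. Here $V=u+2AS$, with $S$ the sum of the other $K-1$ vectors. By (F5), $\|v^{\mathrm T}S\|_\nu\le C|v|$, and hence
$$\||V|\|_\nu\le|u|+2\Big(\sum_j\|(AS)_j\|_\nu^2\Big)^{1/2}\le|u|+C\|A\|_F\le C .$$
The first two moments of $\xi_k$ and $\zeta_k$ agree, and $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^\nu$. Each step therefore costs at most $CK^{-\nu/2}E|V|^\nu\le CK^{-\nu/2}$.

After the replacement, add the centered diagonal $\sum_k(\zeta_k^{\mathrm T}A\zeta_k-E\zeta_k^{\mathrm T}A\zeta_k)$. Its $L^2$ norm is at most $CK^{-1/2}\le CK^{1-\nu/2}$. The result is $\zeta'^{\mathrm T}A\zeta'-\operatorname{tr}(A\Theta')+u^{\mathrm T}\zeta'$, where $\zeta'=\sum_k\zeta_k\sim N(0,\Theta')$.

Finally, realize $\zeta'$ as $\Theta'^{1/2}\zeta$. The operator norm of $\Theta'^{1/2}-I$ is at most $\epsilon$, so the two Gaussian polynomials differ by at most $C\epsilon$ in $L^2$. ∎

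The last lemma treats the lags that are too short for a coupling of the whole sample.

**Lemma 4.** *Let Assumption 3 also hold. Let $b\le B\le n_i$, with $b$ larger than a suitable constant, and put $R=\sum_{b\le t-s<B}Y_s^{\mathrm T}Y_t$, where $1\le s,t\le n_i$. Then*
$$E|R|\le CnF\{\chi b^{-\theta}+b^{-a/2}+(B/n)^{1/4}\}.$$

*Proof.* Fix $h\in\{b,2b,4b,\dots\}$ with $h<B$. Cut $\{1,\dots,n_i\}$ into at most $3n/h$ consecutive intervals $J_u$ of length $\lceil h/2\rceil$, the last possibly shorter. Put
$$\eta_u=\frac1{hF}\sum_{s\in J_u}\ \sum_{t:\ h\le t-s<\min(2h,B)}Y_s^{\mathrm T}Y_t .$$
Then $R/(nF)$ is the sum over $h$ of $(h/n)\sum_u\eta_u$.

*Coupling one term.* The sum defining $\eta=\eta_u$ has at most $h^2$ terms, and every $t$ in it exceeds every $s$ by at least $h/2$. Use (F3) to replace the $Y_t$ by a copy that is independent of the $Y_s$. This gives a variable $\eta^*$ that equals $\eta$ outside an event $\mathcal A$ with $P(\mathcal A)\le Ch^{-a}\le1/2$. By Lemma 1(b) and Assumption 3(ii),
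$$E\eta^*=0,\qquad\|\eta^*\|_2\le C,\qquad\|\eta-E\eta\|_{q/2}\le\Delta\chi h .$$
With $r_h=\chi h^{-\theta}+h^{-a/2}$, Hölder's inequality gives
$$E\{(|\eta-E\eta|+|\eta^*|)1_{\mathcal A}\}\le C\chi h^{1-a(1-2/q)}+Ch^{-a/2}=Cr_h .$$
Since $E\eta=E\{(\eta-\eta^*)1_{\mathcal A}\}$, we have
$$\{1-P(\mathcal A)\}E\eta=E\{(\eta-E\eta-\eta^*)1_{\mathcal A}\}.$$
Thus $|E\eta|\le Cr_h$, and then also $E|\eta-\eta^*|\le Cr_h$.

*Averaging.* Let $\psi(x)=\max\{-M,\min(x,M)\}$. The map $x\mapsto x-\psi(x)$ is 1-Lipschitz and $E|\eta^*-\psi(\eta^*)|\le C/M$. Therefore
$$E|\eta_u-\psi(\eta_u)|+|E\psi(\eta_u)|\le C(r_h+1/M).$$
The variable $\eta_u$ depends only on times in $[\min J_u,\min J_u+3h]$. For $k\ge7$, the windows of $\eta_u$ and $\eta_{u+k}$ are at least $(k-6)h/2$ apart, so
$$|\operatorname{Cov}\{\psi(\eta_u),\psi(\eta_{u+k})\}|\le CM^2(k-6)^{-a}.$$
As $a>1$, it follows that $\operatorname{Var}\{\sum_u\psi(\eta_u)\}\le CM^2n/h$. Hence
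$$E\Big|\frac hn\sum_u\eta_u\Big|\le C\{r_h+1/M+M(h/n)^{1/2}\}.$$
Take $M=(n/h)^{1/4}$ and sum the three geometric series over $h$. ∎

### S4. Proof of Theorem 1

In case (i), the indices $n$ with $b_*=n^{1/(1+a)}$ fall under case (ii). We may therefore assume in case (i) that $\chi b^{-\theta}\to0$, and we set $B=\max(b,\lceil\sqrt n\rceil)$. In case (ii), set $B=b$. In both cases, with $m=\lfloor B/2\rfloor$,
$$b\to\infty,\qquad b\le B=o(n),\qquad n\beta(m)/m\to0 .$$

*Step 1: decomposition.* Let $w_i\sim n_i^{-2}$ be the common nonzero value of the weights $w_{i,st}$, and put $d_{i,s}=\sum_tw_{i,st}-1/n_i$. For $T^\circ(b)$, we have $d_{i,s}=0$. For $T(b)$, counting gives
$$d_{i,s}=\{(b-s)_++(b-n_i-1+s)_+-b(b-1)/n_i\}/n_i(b). \tag{S.1}$$
Substituting $X_{i,t}=\mu_i+Y_{i,t}$ yields, for large $n$,
$$T-|\delta|^2=U+2\delta^{\mathrm T}(\bar Y_1-\bar Y_2)+\mathcal E+2\sum_iw_iR_i .$$
Here $R_i$ is the sum in Lemma 4 for sample $i$, and
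$$U=\sum_i\sum_{|s-t|\ge B}w_{i,st}Y_{i,s}^{\mathrm T}Y_{i,t}-2\bar Y_1^{\mathrm T}\bar Y_2,\qquad\mathcal E=2\sum_{i,s}d_{i,s}\mu_i^{\mathrm T}Y_{i,s}.$$
In case (ii), $R_i=0$. In case (i), $w_iR_i=o_P(\sigma_0)$ by Lemma 4.

*Step 2: reduction to long blocks.* Let $K\to\infty$ so slowly that $KB/n\to0$. In sample $i$, place $K$ intervals $I_{i,k}$ of length $\ell_i=\lfloor\{n_i-(K+3)B\}/K\rfloor$. Leave $B$ points between neighboring intervals and at least $2B$ points at each end. Then $\ell_i\to\infty$ and $K\ell_i/n_i\to1$.

Label the $2K$ vectors $(-1)^{i-1}n_i^{-1}\sum_{t\in I_{i,k}}Y_{i,t}$ as $\xi_1,\dots,\xi_{2K}$, and put
$$W=\sum_{k\ne l}\xi_k^{\mathrm T}\xi_l+2\delta^{\mathrm T}\sum_k\xi_k .$$
Consider the quadratic part of $U+2\delta^{\mathrm T}(\bar Y_1-\bar Y_2)-W$. Its coefficients are all $O(n^{-2})$. They are uniformly $o(n^{-2})$ outside a set of $O(n^2/K+nKB)=o(n^2)$ pairs, so their sum of squares is $o(n^{-2})$. Within each sample, they vanish for $|s-t|<B$.

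By Lemma 2 within samples and Lemma 1(b) between samples, this quadratic part is $o_P(\sigma_0)$. The linear part involves only $o(n)$ time points, and is $o_P(\sigma)$ by Lemma 1(a). Hence
$$T-|\delta|^2=W+\mathcal E+o_P(\sigma).$$

*Step 3: the edge effect.* This step concerns only $T(b)$. By Lemma 1(a), the constant term in (S.1) contributes to $\mathcal E$ a variable with variance $O(\tau^2b/n)$. What remains is a sum of four terms, each depending on the first $b$ or the last $b$ observations of one sample.

Up to time reversal, each nonzero term has the form
$$2n_i(b)^{-1}(b^3\mu_i^{\mathrm T}\Sigma_i\mu_i/3)^{1/2}\,N_b,\qquad N_b=(b^3/3)^{-1/2}\sum_{s\le b}(b-s)y_s ,$$
where $y_s=\mu_i^{\mathrm T}Y_{i,s}/(\mu_i^{\mathrm T}\Sigma_i\mu_i)^{1/2}$. The squares of the four scale factors sum to $\tau^2\{1+o(1)\}$.

To see that $N_b\to N(0,1)$, alternate blocks of length $\lfloor b^{3/4}\rfloor$ with gaps of length $\lfloor b^{1/2}\rfloor$. Delete the gaps and any incomplete block, and replace the weight $b-s$ on each block by its first value. By Lemma 1(a), this changes $N_b$ by $o(1)$ in $L^2$.

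There are $O(b^{1/4})$ blocks. By (F1) for bounded variables, the characteristic function factorizes over them up to an error $O(b^{1/4-a/2})=o(1)$. By Lemma 1(c), the block variances sum to $1+o(1)$, and each block has $L^\nu$ norm $O(b^{-1/8})$. Lyapunov's theorem now applies.

*Step 4: conclusion.* In each sample, the intervals $I_{i,k}$ and the two edge windows are at least $B$ apart. Since $(K+2)\beta(B)\to0$, (F3) lets us treat the $\xi_k$ and the four edge terms as independent.

By Lemma 1(c), Lemma 3 applies with $\Theta=\Omega$, $A=xI/\sigma$, $u=2x\delta/\sigma$ and $\epsilon\to0$, for each fixed $x$. Together with Step 3, it shows that the characteristic functions of $(W+\mathcal E)/\sigma$ and $Q/\sigma$ differ by $o(1)$ at $x$. This proves (3.1). ∎

### S5. Proof of Theorem 2

It suffices to construct the series along a subsequence. For the other values of $n$, use independent standard Gaussian vectors.

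*Case (i) with $b$ bounded along a subsequence.* We may take $b$ constant. Let $X_{i,t}=(g_{i,t}+g_{i,t-b})/2$, where the $g_{i,t}$ are independent $N(0,I_p)$. Then $\Sigma_i=I_p$ and $\beta(k)=0$ for $k>b$. The assumptions hold with $\chi=1$, by Proposition 1(b) with $\max(q,4)$ moments.

The lag-$b$ autocovariance is $I_p/4$, so $ET\ge cp/n\ge c\sigma$. For a Gaussian series, symmetric coefficients and an independent copy $Y'$,
$$\operatorname{Var}\Big(\sum c_{st}Y_s^{\mathrm T}Y_t\Big)=2E\Big(\sum c_{st}Y_s^{\mathrm T}Y_t'\Big)^2. \tag{S.2}$$
Thus $\operatorname{Var}T\le C\sigma^2$ by Lemma 1(b). If (3.1) held, then $T/\sigma$ would be tight, and hence bounded in $L^2$. Uniform integrability would then give $ET/\sigma\to0$, a contradiction.

*A rare-shock series.* For the remaining cases, let $a\ge q/(q-2)$, so that $\theta\ge0$. Given an integer $L$, put
$$\pi=L^{-1-a},\qquad M^2=L^{2a/q}\chi/\sqrt p,\qquad S_t=M\sum_{l=0}^{L-1}\varepsilon_{t-l}r_{t-l}.$$
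The $\varepsilon_u$ are Bernoulli($\pi$), the $r_u$ are uniform on $\{-1,1\}^p$, and all are independent. This series has three properties.

First, its long-run covariance is $\varrho I_p$, where $\varrho=M^2L^2\pi=L^{-\theta}\chi/\sqrt p$. The Cauchy–Schwarz inequality gives $\operatorname{Var}(\sum v_t^{\mathrm T}S_t)\le\varrho\sum|v_t|^2$.

Second, the number $N'$ of shocks active at time $t$ is binomial with mean $L\pi\le1$, so $EN'^{q/2}\le CL\pi$. Khintchine's inequality gives
$$\|v^{\mathrm T}S_t\|_q^2\le C|v|^2\chi/\sqrt p,\qquad\||S_t|\|_q^2\le C\chi\sqrt p .$$

Third, $\beta(k)=0$ for $k\ge L$. For $k<L$, the past and the future share fewer than $L$ potential shocks. Deleting these from the future makes it independent of the past, and changes it with probability at most $L\pi$. Hence $\beta(k)\le2L\pi\le2k^{-a}$. Adding an independent i.i.d. series preserves this bound.

*Case (i) with $b\to\infty$.* Along a subsequence, $b\le Cb_*$. Choose $L\ge2b$ with $L\asymp b_*$. Then
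$$L\to\infty,\qquad L=o(n),\qquad n\pi\ge c,\qquad L^\theta\le C\chi,\qquad\varrho\to0 .$$
Let $X_{1,t}=g_{1,t}+S_t$ and $X_{2,t}=g_{2,t}$, with the $g_{i,t}$ independent of $S$. The three properties give Assumptions 2 and 3(i). They also give Assumption 3(ii), because $\|S_s^{\mathrm T}S_t\|_{q/2}\le C\chi\sqrt p$, while $g_{i,s}^{\mathrm T}S_t$ and $g_{i,s}^{\mathrm T}g_{i,t}$ have $L^q$ norm $O(\sqrt p)$ for $s\ne t$. Moreover, $\sigma\asymp\sqrt p/n$.

Let $T^g$ be the statistic computed from the $g_{i,t}$ alone. The terms of $T$ that mix $g$ and $S$ have second moment $O(\varrho p/n^2)=o(\sigma^2)$. Extending $w_{1,st}$ by zero, the terms in $S$ alone are
$$M^2\sum_{u,v}c_{uv}\varepsilon_u\varepsilon_vr_u^{\mathrm T}r_v,\qquad c_{uv}=\sum_{0\le l,l'<L}w_{1,u+l,v+l'} .$$
Since $\sum c_{uv}^2\le L^4\sum w_{1,st}^2$, the part with $u\ne v$ has second moment $O(\varrho^2p/n^2)=o(\sigma^2)$. Therefore
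$$T=T^g+D+o_P(\sigma),\qquad D=M^2p\sum_uc_{uu}\varepsilon_u\ge0,$$
and $D$ is independent of $T^g$.

For $1\le u\le n_1-L+1$, we have $c_{uu}=w_1(L-b)(L-b+1)\ge L^2/(4n_1^2)$. The number of shocks in this range is binomial, with mean of order $n\pi\ge c$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$. On that event,
$$D\ge c\varrho p/n=cL^{-\theta}\chi\sqrt p/n\ge c\sigma .$$

Next, $T^g$ differs from $|\bar g_1-\bar g_2|^2-E|\bar g_1-\bar g_2|^2$ by a centered variable with variance $O(pb/n^3)=o(\sigma^2)$. Since $\varrho\to0$, both $T^g/\sigma$ and $Q/\sigma$ converge, along a further subsequence, to the same limit $Q_\infty$. Consequently,
$$\liminf E\arctan(T/\sigma)\ge E\arctan Q_\infty+cE\{\arctan(Q_\infty+c)-\arctan Q_\infty\}.$$
The last term is positive, so (3.1) fails.

*Case (ii).* It suffices to treat $a=q/(q-2)$, for which $\theta=0$. Take the scalar rare-shock series ($p=\chi=1$) with $L=\lceil n^{1/(1+a)}\rceil$, so that $\varrho=1$. Use independent copies as the first coordinates of the two samples, and set the other coordinates to zero. Assumptions 2 and 3 hold by the three properties.

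All observations vanish with probability at least $(1-1/n)^{n+2L}\to e^{-1}$. Thus $T$ has an atom at zero whose mass stays bounded away from zero, whereas $Q$ has no atom. ∎

### S6. Proof of Corollary 1

(a) For $r\ge3$, the $r$th cumulant of $Q$ is
$$\kappa_r=2^{r-1}(r-1)!\{\operatorname{tr}(\Omega^r)+r\delta^{\mathrm T}\Omega^{r-1}\delta\}\le C_r\lambda_{\max}^{r-2}(\Omega)\sigma^2 .$$
If $\lambda_{\max}(\Omega)=o(\sigma)$, the method of moments gives normality. Conversely, each moment of $Q/\sigma$ is bounded, so a standard normal limit forces $\kappa_3=o(\sigma^3)$. Now use $\kappa_3\ge8\lambda_{\max}^3(\Omega)$.

(b) Proposition 1(c) gives $q=8$ and $\chi=b_*=1$, so Theorem 1(i) applies. It remains to compute the variance under exponential mixing.

Write $T(b)-|\delta|^2=\mathcal U+\mathcal L$, where $\mathcal U$ is quadratic in $Y$ and
$$\mathcal L=\sum_{i,s}v_{i,s}^{\mathrm T}Y_{i,s},\qquad v_{i,s}=2(-1)^{i-1}\delta/n_i+2d_{i,s}\mu_i .$$
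Put $v_{i,s}=0$ outside the sample, and write $|v|_i^2=v^{\mathrm T}\Sigma_iv$. From (S.1) and $\sum_sd_{i,s}=0$,
$$\sum_{i,s}|v_{i,s}|_i^2=4\delta^{\mathrm T}\Omega\delta+\tau^2\{1+o(1)\},\qquad\sum_{i,s}|v_{i,s+1}-v_{i,s}|_i^2=o(\sigma^2).$$
By (F1), $|u^{\mathrm T}\Sigma_{i,k}v|\le\gamma_k|u|_i|v|_i$. Dominated convergence over the lag $k$ gives $\operatorname{Var}\mathcal L=4\delta^{\mathrm T}\Omega\delta+\tau^2+o(\sigma^2)$.

If the data were Gaussian, then $\operatorname{Var}\mathcal U\sim\sigma_0^2$. Indeed, $\mathcal U-|\bar Y_1-\bar Y_2|^2$ has coefficients with sum of squares $O(b/n^3)$, so (S.2) and Lemma 1(b) and (c) apply.

In general, moment factorization makes the joint cumulants of order three and four of the $Z_{i,t,j}$ vanish unless all indices $j$ agree. Apply (F1) across the largest time gap. This shows that the surviving cumulants are absolutely summable over all times but one, uniformly in $j$.

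With $H_i=\Gamma_i^{\mathrm T}\Gamma_i$, fourth cumulants thus add $O(n^{-3}\sum_{i,j}H_{i,jj}^2)=O(\sigma_0^2/n)$ to $\operatorname{Var}\mathcal U$. Third cumulants give
$$|\operatorname{Cov}(\mathcal U,\mathcal L)|\le Cn^{-2}\sum_{i,s}\|\Sigma_i\|_F|v_{i,s}|_i=O(\sigma^2/\sqrt n).$$
Adding these contributions proves $\operatorname{Var}\{T(b)\}\sim\sigma^2$. ∎

### S7. Proofs of Theorems 3 and 4

The blocks used in the $D_k$ are at least $\ell$ apart, and $K\beta(\ell)\to0$. By (F3), we may assume in Theorem 3 that they are independent. The $D_k$ are then independent and centered. By Lemma 1(c), they satisfy the conditions of Lemma 3 with $\Theta=\Omega$ and $\epsilon\to0$.

Let $\phi^*$ be the conditional characteristic function of $T^*/\sigma_0$, and let $\phi$ be the characteristic function of $Q_0/\sigma_0$. Lemma 3 applied to $\xi_k=e_kD_k$ gives $E\phi^*(x)-\phi(x)\to0$.

Now take a second independent set of signs $e_k'$. Apply Lemma 3 with
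$$\xi_k=(e_kD_k,\ e_k'D_k),\qquad\Theta=\operatorname{diag}(\Omega,\Omega),\qquad A=x\operatorname{diag}(I,-I)/\sigma_0 ,\qquad u=0.$$
This gives $E|\phi^*(x)|^2-|\phi(x)|^2\to0$. Hence
$$E\int|\phi^*(x)-\phi(x)|^2e^{-x^2}\,dx\to0 .$$
This weighted distance between characteristic functions induces the weak topology on probability laws. The subsequence argument after (F5) then proves the first claim of Theorem 3.

For the second claim, note that $\hat V=E^*T^{*2}$ and $EQ_0^4\le15\sigma_0^4$. For each fixed $M$, the first claim gives
$$\hat V/\sigma_0^2\ge E^*\min(T^{*2}/\sigma_0^2,M)\ge1-15/M-o_P(1).$$
Under independence, we also have
$$E\hat V=2\sum_{k\ne l}\operatorname{tr}\{\operatorname{Cov}(D_k)\operatorname{Cov}(D_l)\}\le\{1+o(1)\}\sigma_0^2 .$$
Since $\hat V\ge0$, the two bounds imply $\hat V/\sigma_0^2\to1$ in probability.

For Theorem 4, every subsequential limit of $Q_0/\sigma_0$ has the form $u_0z_0+\sum_{j\ge1}u_j(z_j^2-1)$. Here the $z_j$ are independent standard normal, $u_j\ge0$, and the variance is one (Wang and Xu (2022), Corollary 1). Such a law is continuous, and its support is a line or a half-line, so its quantiles are unique.

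Theorem 3 therefore gives $\hat c_\alpha-c_\alpha=o_P(\sigma_0)=o_P(\sigma)$. For $T^\circ(b)$, we have $Q+|\delta|^2=|G+\delta|^2-\operatorname{tr}\Omega$. The result follows from Theorem 1 and (F4). ∎

## References

Ayyala, D. N., Park, J. and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. *Journal of Multivariate Analysis* **153**, 136–155.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. *Statistica Sinica* **6**, 311–329.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8**, 233–248.

Chen, S. X. and Qin, Y. L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics* **38**, 808–835.

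Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* **13**, 691–696.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **30**, 63–82.

Han, F. and Wu, W. B. (2023). *Probability Inequalities for High Dimensional Time Series Under a Triangular Array Framework*. Springer, London.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics* **23**, 169–192.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* **7**, 349–382.

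Rotar', V. I. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis* **9**, 511–530.

Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *The Annals of Probability* **24**, 2098–2127.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics* **36**, 299–303.

Wang, J., Huang, X. and Feng, L. (2026). Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *The Annals of Statistics* **48**, 2728–2758.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* **109**, 1117–1132. arXiv:2108.01860.

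Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **35**, 237–252.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability* **22**, 94–116.

Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statistica Sinica* **35**, 171–201.

Zhang, Y. (2025). ANOVA for high-dimensional non-stationary time series. arXiv:2509.09079.
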